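# Learning quantum states with graphical models: linear copy complexity and a square-root noise threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Guo, Luo and Rebentrost considered $n$-qubit states near a restricted Boltzmann machine (RBM) state with a known bounded-degree graph. They learn the magnitudes of the amplitudes to error $\epsilon$ from $\tilde O(n^2/\epsilon^4)$ copies, provided the distance to the model is $O(\epsilon^2/n^2)$. We learn the entire state, including its phases, from $O(n/\epsilon^2)$ copies, which is optimal. The algorithm uses single-qubit measurements and runs in time linear in the data. If the input, pure or mixed, is at trace distance $\eta$ from the model, the error is $O(\min\{\sqrt n,\gamma^{-1/2}\}\,\eta)+\epsilon$, where $\gamma$ is the gap of the parent Hamiltonian. Gapped models therefore tolerate constant noise, and all models tolerate noise of order $\epsilon/\sqrt n$. Under the Learning with Errors assumption, no polynomial-time algorithm improves the exponent $1/2$ for RBM states with complex weights.

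**Introduction.** Tomography of a large quantum system needs a model with few parameters, and a prepared state never fits its model exactly. A learning guarantee should therefore say both how many copies are needed and how much mismatch is allowed. We study these two quantities for the RBM states of Carleo and Troyer [1].

Zhao, Guo, Luo and Rebentrost [2] gave provable guarantees in this setting, building on classical algorithms for ferromagnetic and locally consistent RBMs [3, 4]. Their first theorem finds the graph of the model. Their state learning theorem then takes the graph as given and estimates the computational-basis distribution. They ask how close to an RBM the state has to be, and they leave the phases to future work.

Learning with model mismatch is also studied under the name agnostic tomography [5]. Bakshi *et al.* [6] find a product state of nearly optimal fidelity. Arulandu *et al.* [7] learn pure product states to error $O(\eta\sqrt{\log(1/\eta)})$ with nonadaptive single-qubit measurements. Stabilizer states are treated in Ref. [8]. The agnostic learner of Caro, McHugh and Strelchuk [9] covers tensor networks, at a cost exponential in a width parameter of the graph. These results do not give an efficient learner for RBM states on general bounded-degree graphs. Classically, Ising models can be learned with dimension-independent error under Dobrushin's condition [10].

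In this work, we improve the copy complexity, the noise tolerance and the scope of the state learning theorem of Ref. [2]. For a known graph, with degree and interaction strength fixed, the comparison is as follows.

| Result | Promise | Learns | Copies | Tolerated distance |
|---|---|---|---|---|
| Ref. [2], Theorem 2 | magnitudes close in $L_1$ | magnitudes | $\tilde O(n^2/\epsilon^4)$ | $\epsilon^2/n^2$ |
| Theorem 2 | magnitudes close in $L_1$ | magnitudes | $O(n/\epsilon^2)$ | $\epsilon/n$ |
| Theorem 1 | close in trace distance | whole state | $O(n/\epsilon^2)$ | $\epsilon/\sqrt n$ |
| Theorem 1, constant gap | close in trace distance | whole state | $O(n/\epsilon^2)$ | $\epsilon$ |

**Main definitions.** For $x\in\{0,1\}^n$, let $\sigma_i=(-1)^{x_i}$. Summing out the hidden layer of an RBM gives the weight
$$W(x)=e^{h\cdot\sigma}\prod_j\cosh\Big(g_j+\sum_iJ_{ij}\sigma_i\Big).$$
Ref. [2] uses amplitudes proportional to $\sqrt W$ with real parameters. Ref. [1] uses amplitudes proportional to $W$ with complex parameters. The *two-hop graph* joins visible nodes that share a hidden node. We treat both conventions through the ratios
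$$r_u(x)=\phi(x^{u\to1})/\phi(x^{u\to0}),$$
where $x^{u\to b}$ is $x$ with bit $u$ set to $b$.

**Definition 1** (Markov states). Let $G$ be a graph on $[n]$ of degree at most $d$, with neighborhoods $\mathcal N(u)$. The class $\mathcal M(G,\beta)$ consists of the pure states $\phi$ with nonzero amplitudes such that each $r_u$ depends only on $x_{\mathcal N(u)}$ and $e^{-\beta}\le|r_u|\le e^\beta$.

Every state in the class $\mathcal C(n,d_2,\alpha,\beta)$ of Ref. [2] is of this kind, with $G$ the two-hop graph and $d=d_2$. We need neither local consistency nor a minimum weight $\alpha$. The class also contains complex RBM and Jastrow states with bounded degree and bounded ratios, and all weighted hypergraph states of bounded degree and rank.

**Definition 2** (Gap). The parent Hamiltonian of $\phi$ is $H=\sum_u\Pi_u$. For each value of the other bits, $\Pi_u$ projects qubit $u$ onto the complement of $|0\rangle+r_u(x)|1\rangle$. Let $\gamma$ be the gap of $H$ above its ground state $\phi$, and put
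$$\kappa=\min\{\sqrt n,\gamma^{-1/2}\}.$$

We write $D$ for trace distance. The letter $K$ denotes a factor $e^{O((1+\beta)d)}$ that may change from line to line.

**Results.** *Quantum state learning*— Our main result applies to an arbitrary input state.

**Theorem 1** (Quantum state learning, informal). *Let $\rho$ be at trace distance $\eta$ from some $\phi\in\mathcal M(G,\beta)$, with $G$ known. Single-qubit measurements on $Kn/\epsilon^2$ copies, and time $Kn^2/\epsilon^2$, give with high probability a state $\hat\phi$ such that*
$$D(\hat\phi,\rho)\le K\kappa\eta+\epsilon .$$

The formal statement is Theorem 4, which also covers unknown graphs in time $n^{O(d)}$. The algorithm needs to know neither $\eta$ nor $\gamma$. For the states of Ref. [2] with $\beta<1$, we have $\gamma\ge1-\beta^2$. For states with equal magnitudes, $\gamma=1$. In both cases the noise tolerance is independent of $n$.

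The difficulty is that noise of size $\eta$ can shift all $n$ local estimates by $\eta$ at once. To prevent this, we test a random subset of qubits against the current guess and discard the copy if any test fails. For the ideal state, discarding does not change the conditional states of the other qubits. For an arbitrary input, it bounds the *Euclidean* norm of the $n$ biases by $K\eta/\sqrt t$, where $t$ is the test rate. A better guess permits a higher rate, so the error can be halved repeatedly. A variance bound then shows that the remaining sampling errors add in quadrature, at any temperature.

Measuring one qubit conditionally on the others is used in Ref. [11] to learn phase states. It is used in Ref. [12] to certify states, where the same gap appears. The closest precursor of our update is the high-fidelity product state learner of Ref. [6], which improves a guess using low-weight excitations around it.

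*Learning the magnitudes*— The promise in Ref. [2] concerns only the magnitudes, so it allows arbitrary phases. We improve that result under its own promise as well.

**Theorem 2** (Magnitude learning, informal). *Suppose the computational-basis distribution of the input is within $L_1$ distance $\epsilon_1$ of that of a state in $\mathcal M(G,\beta)$, with $G$ known. Then $Kn/\epsilon^2$ samples determine it to $L_1$ error $Kn\epsilon_1+\epsilon$.*

The formal statement is Theorem 5. The $L_p$ version follows from $\epsilon_1\le2^{n(1-1/p)}\epsilon_p$.

*Lower bounds*— Both exponents of $n$ that govern copies and noise in Theorem 1 are tight.

**Theorem 3** (Optimality, informal). *Learning requires $\Omega(n/\epsilon^2)$ copies, even when $\eta=0$. Under the Learning with Errors (LWE) assumption, there are constants $d,\beta$ for which no polynomial-time quantum algorithm tolerates $\eta=n^{-1/2+\tau}$, for any fixed $\tau>0$.*

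The formal statements are Theorems 6 and 7. The second obstruction is computational: with unlimited time, hypothesis selection over a net [13] gives error $O(\eta)+\epsilon$ from polynomially many copies.

**Conclusion.** Bounded-degree RBM states can be learned in full from linearly many copies. Under LWE, the worst-case noise threshold for efficient learning is $n^{-1/2}$ up to factors $n^{o(1)}$, and a constant gap raises it to a constant.

Our factor $K$ is exponential in the degree, as in Ref. [2], and we have not optimized its exponent. The hard instances have complex phases. Whether the positive, locally consistent states of Ref. [2] tolerate constant noise at every temperature remains open.

# Supplementary Material

Appendix A converts errors in the ratios into trace distance. Appendix B defines the measurement and bounds its bias and variance. Appendix C shows that one round of measurements improves a guess. Appendix D proves the learning theorems, and Appendix E proves the lower bounds.

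## Appendix A: Preliminaries

### 1. Notation

We take $d\ge1$ and $\epsilon,\delta\in(0,1)$. Time counts arithmetic operations. Through Appendix D, fix $\phi\in\mathcal M(G,\beta)$ and put $p=|\phi|^2$ and $\eta=D(\rho,\phi)$. For $f:\{0,1\}^n\to\mathbb C$, we use the Orlicz norm
$$\|f\|_*=\inf\{s>0:\mathbb E_p\,e^{|f|/s}\le6\}.$$
It obeys the triangle inequality, and $\|f\|_*\le\max|f|$.

Let $\mathrm{Var}_u$ denote variance under $p$ conditional on all bits except $u$. Since $\langle f\phi|\Pi_u|f\phi\rangle=\mathbb E_p\mathrm{Var}_uf$, the gap is the best constant in
$$\gamma\,\mathrm{Var}_pf\le\sum_u\mathbb E_p\mathrm{Var}_uf.\tag{1}$$
Taking $f=x_1$ gives $\gamma\le1$, so $\kappa\ge1$. For uniform $p$, we have $\gamma=1$.

If the matrix of single-site influences has spectral radius $a<1$, then $\gamma\ge1-a$ [14]. For $p\propto W$ with real parameters, the influence of $v$ on $u$ is at most $\sum_j|J_{uj}J_{vj}|$, because $0\le(\log\cosh)''\le1$. Ref. [2] bounds the row and column sums of $|J|$ by $\beta$. This proves the bound $\gamma\ge1-\beta^2$ quoted above.

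### 2. From local errors to trace distance

Let $x^{<u}$ be $x$ with bits $u,\dots,n$ set to zero. Telescoping, as in Ref. [15], gives $\phi(x)\propto\prod_{u:x_u=1}r_u(x^{<u})$. Given estimates $\hat r_u$, we output
$$\hat\phi(x)\propto\prod_{u:x_u=1}\hat r_u(x^{<u}).\tag{2}$$
If all $|\hat r_u-r_u|\le e^{-\beta}/2$, then $\hat\phi\propto e^\Delta\phi$, where
$$\Delta(x)=\sum_ux_u\log\frac{\hat r_u(x^{<u})}{r_u(x^{<u})}\tag{3}$$
and the logarithm is the principal one.

**Lemma 1.** *If $\hat\phi\propto e^\Delta\phi$, then $D(\hat\phi,\phi)\le4\|\Delta-c\|_*$ for every $c\in\mathbb C$.*

*Proof.* Put $f=\Delta-c$ and $s=\|f\|_*$. We may assume $0<s\le1/4$. The trace distance equals the Euclidean distance from $\phi$ to the complex line through $\hat\phi$. Hence
$$D^2\le\mathbb E_p|e^f-1|^2\le\mathbb E_p|f|^2e^{2|f|}\le\frac{16s^2}{e^2}\,\mathbb E_pe^{|f|/s}\le16s^2 .$$
The third step uses $y^2\le16e^{-2}s^2e^{y/(2s)}$ and $2y\le y/(2s)$ for $y\ge0$. ∎

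**Lemma 2.** *Let $f=\sum_uf_u$ with $|f_u|\le a_u$. Suppose each term depends on at most $k$ bits, and each bit occurs in at most $k$ terms. Then $\|f-\mathbb E_pf\|_*\le4k\kappa\|a\|_2$.*

*Proof.* Let $c_v$ be the largest change of $f$ when bit $v$ is flipped. Cauchy–Schwarz gives $\|c\|_2\le\Lambda:=2k\|a\|_2$. Let $g$ be plus or minus the real or imaginary part of $f-\mathbb E_pf$. We claim that $\mathbb E_pe^{g/(\kappa\Lambda)}\le e$.

If $\kappa=\sqrt n$, this follows from $|g|\le\sum_vc_v\le\sqrt n\Lambda$. Otherwise we use the argument of Ref. [16]. Put $m(\theta)=\mathbb E_pe^{\theta g}$. The mean value theorem gives $\mathbb E_p\mathrm{Var}_v(e^{\theta g/2})\le\theta^2c_v^2m(\theta)/4$. Thus Eq. (1) yields
$$m(\theta)-m(\theta/2)^2\le\frac{\theta^2\Lambda^2}{4\gamma}\,m(\theta).$$
Iterating from $\theta=\sqrt\gamma/\Lambda$, and using $m(\theta/2^j)^{2^j}\to1$, we obtain
$$m(\theta)\le\prod_{j\ge0}(1-4^{-j-1})^{-2^j}\le e^{2/3}.$$
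This proves the claim. By Cauchy–Schwarz, $\mathbb E_p\exp(|f-\mathbb E_pf|/(2\kappa\Lambda))\le2e<6$. ∎

Centered sampling errors do not pay the factor $\kappa$.

**Lemma 3.** *Let $Y$ be a random function on $\{0,1\}^n$ with $|Y(x)|\le v$ and $\mathbb E|Y(x)|^2\le v$ for every $x$. Let $\bar Y$ be the average of $N\ge2vh$ independent copies, where $h=\log(4/\delta)$. With probability at least $1-\delta/2$,*
$$\|\bar Y-\mathbb EY\|_*\le6\sqrt{vh/N}.$$

*Proof.* Put $\zeta=\bar Y-\mathbb EY$. Apply $e^y\le1+y+y^2$, valid for $|y|\le1$, to the real and imaginary parts of each centered summand. For each $x$ and $0\le2\theta\le N/(2v)$, this gives
$$\mathbb Ee^{\theta|\zeta(x)|}\le2e^{8\theta^2v/N}.$$
Choose $2\theta=\sqrt{hN/(2v)}$ and average over $x\sim p$. By Markov's inequality, $\mathbb E_pe^{\theta|\zeta|}\le e^{2h}$ with probability at least $1-\delta/2$. Jensen's inequality then gives $\|\zeta\|_*\le2h/\theta\le6\sqrt{vh/N}$. ∎

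## Appendix B: Bounds for post-selected statistics

### 1. The measurement

A *guess* consists of a graph $\hat G$ of degree at most $d$ and functions $\hat r_u(x_{\hat{\mathcal N}(u)})$ with $|\hat r_u|\le2e^\beta$. Its errors are $e_u=\max_x|\hat r_u(x)-r_u(x)|$. If $G$ is known, we always take $\hat G=G$.

**Algorithm 1** (One shot with test rate $t\le1/2$).

1. Put each qubit in a set $C$ independently with probability $1/2$. Measure $C$ in the computational basis, obtaining $x_C$.
2. Let $F=\{u\notin C:\hat{\mathcal N}(u)\subseteq C\}$. Independently make each $u\in F$ a *test* with probability $t$, and a *probe* otherwise.
3. Measure each test $u$ in a basis containing the normalization of $|0\rangle+\hat r_u(x)|1\rangle$. The shot is *accepted* if every test returns that vector.
4. Measure each probe $u$ in an independent, uniformly random Pauli basis. For the outcome $|\omega\rangle$, record the snapshot $\hat\sigma_u=3|\omega\rangle\langle\omega|-I$.

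Tensor products of snapshots are unbiased estimators of the corresponding reduced states [17].

A *cell* at $u$ is a pair $c=(U,a)$ with $\hat{\mathcal N}(u)\subseteq U\subseteq[n]\setminus\{u\}$, $|U|\le3d$ and $a\in\{0,1\}^U$. It is *complete* if $U\supseteq\mathcal N(u)$. If $G$ is known, we use only $U=\mathcal N(u)$. The number of cells per qubit is at most $\Gamma=2^d$ for known $G$, and $\Gamma=(2n)^{3d}$ otherwise.

Let $\chi_c$ indicate that the shot is accepted, $u$ is a probe, $U\subseteq C$ and $x_U=a$. Define
$$A_c=\chi_c\langle0|\hat\sigma_u|0\rangle,\qquad B_c=\chi_c\langle1|\hat\sigma_u|0\rangle,\qquad M_c=B_c-\hat r_u(a)A_c .$$
Then $|A_c|,|B_c|\le2$. We write $\langle\cdot\rangle_\rho$ for the mean over one shot on $\rho$, and set
$$\lambda=\tfrac18(2+2e^{2\beta})^{-(3d+1)}.$$

**Lemma 4.** *Suppose $t\|e\|_2^2\le\lambda$. For every complete cell $c=(U,a)$ at $u$,*
$$\langle B_c\rangle_\phi=r_u(a)\langle A_c\rangle_\phi,\qquad\langle A_c\rangle_\phi\ge3\lambda,\qquad|\langle A_c\rangle_\rho-\langle A_c\rangle_\phi|\le\eta .$$

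*Proof.* Condition on $C\supseteq U$ with $u\notin C$, and on an outcome with $x_U=a$. The state $\phi$ becomes a tensor product of $|0\rangle+r_u(a)|1\rangle$ and a state of the other qubits. When $u$ is a probe, acceptance involves only the second factor. This gives the identity.

Next, $\langle A_c\rangle$ is the probability that $\chi_c=1$ and $x_u=0$, in the experiment that measures the probe $u$ in the computational basis. This gives the last inequality.

Without the acceptance requirement, that event has probability at least $\frac12(2+2e^{2\beta})^{-|U|-1}\ge4\lambda$ under $\phi$. The probability that a given $v$ is a test and fails is at most
$$t\,\mathbb E_p\frac{|r_v-\hat r_v|^2}{(1+|r_v|^2)(1+|\hat r_v|^2)}\le te_v^2 .$$
A union bound gives $\langle A_c\rangle_\phi\ge3\lambda$. ∎

### 2. Bias and variance

The following operator bounds are the reason the bias does not grow with $n$.

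**Lemma 5.** *Let $P_u$, $u\in F$, be rank-one projectors on distinct qubits. Let $L_u$ act on qubit $u$ and satisfy $L_u=L_uP_u$. Put $k^2=\sum_u\|L_u\|^2$. For $0<t<1$,*
$$\Big\|(1-t)\sum_uL_u\prod_{v\ne u}(I-tP_v)\Big\|\le\frac k{\sqrt t},\tag{4}$$
$$(1-t)^2\sum_{u\ne v}L_u^\dagger L_v\prod_{w\ne u,v}(I-tP_w)\preceq\frac{k^2}t\,I .\tag{5}$$

*Proof.* Choose local bases with $P_u=|1\rangle\langle1|$. Then $L_u=a_u|0\rangle\langle1|+b_uP_u$, with $\|a\|_2^2+\|b\|_2^2=k^2$. Put $\mathsf N=\sum_uP_u$ and $L=\sum_uL_u$. Index basis vectors by subsets $S\subseteq F$. For any vector $\psi$, Cauchy–Schwarz gives
$$\sum_S\Big|\sum_{u\notin S}a_u\psi(S\cup\{u\})\Big|^2\le\|a\|_2^2\langle\psi|\mathsf N|\psi\rangle,\qquad\sum_S\Big|\sum_{u\in S}b_u\Big|^2|\psi(S)|^2\le\|b\|_2^2\langle\psi|\mathsf N|\psi\rangle .$$
Therefore
$$L^\dagger L\preceq2k^2\mathsf N.\tag{6}$$
The operator in Eq. (4) equals $L(1-t)^{\mathsf N}$. Its squared norm is at most $2k^2\max_{j\ge0}j(1-t)^{2j}\le k^2/t$.

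For Eq. (5), put $V_u=(I-tP_u)^{1/2}$, $V=\prod_uV_u$ and $L_u'=(1-t)V_u^{-1}L_uV_u^{-1}$. Then $L'_u=L'_uP_u$ and $\|L'_u\|\le\|L_u\|$. The left side of Eq. (5) equals $V\sum_{u\ne v}L_u'^\dagger L'_vV$. Add the positive terms with $u=v$ and apply Eq. (6) to the $L'_u$. The result is at most $2k^2\mathsf N(1-t)^{\mathsf N}\preceq(k^2/t)I$. ∎

**Lemma 6.** *Let $\mu_u=\max_c|\langle M_c\rangle_\rho-\langle M_c\rangle_\phi|$, where $c$ ranges over the cells at $u$. Then*
$$\|\mu\|_2\le6e^\beta\eta/\sqrt t .$$
*Moreover, for any choice of one cell $c_u$ per qubit and any $b\in\mathbb C^n$,*
$$\Big\langle\Big|\sum_ub_uM_{c_u}\Big|^2\Big\rangle_\rho\le K\|b\|_2^2/t .$$

*Proof.* Put $Z=\sum_ub_uM_{c_u}$, and condition on $C$ and $x_C$. For $u\in F$, let $P_u$ project onto the failing test outcome. If $c_u=(U,a)$ has $U\subseteq C$ and $x_U=a$, put
$$L_u=b_u|0\rangle\big(\langle1|-\hat r_u(a)\langle0|\big).$$
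Otherwise put $L_u=0$. This operator annihilates the passing vector, so $L_u=L_uP_u$. Also $\|L_u\|\le3e^\beta|b_u|$.

On an accepted shot, a probe $u$ contributes $\mathrm{tr}(\hat\sigma_uL_u)$ to $Z$. Averaging over the role of any other $v\in F$ gives the acceptance operator $(1-t)I+t(I-P_v)=I-tP_v$. Hence the conditional mean of $Z$ is the expectation of the operator in Eq. (4). Likewise, the conditional mean of the off-diagonal terms of $|Z|^2$ is the expectation of the operator in Eq. (5). The diagonal terms sum to at most $K\|b\|_2^2$. This proves the second claim.

Take the direct sum of the operators in Eq. (4) over $x_C$, and average over $C$. This gives an operator $O$, independent of the input state, with $\langle Z\rangle_\rho=\mathrm{tr}(\rho O)$ and $\|O\|\le3e^\beta\|b\|_2/\sqrt t$. Thus
$$|\langle Z\rangle_\rho-\langle Z\rangle_\phi|\le6e^\beta\eta\|b\|_2/\sqrt t .$$
Choose the cells that attain the $\mu_u$, and maximize over unit vectors $b$. ∎

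## Appendix C: Robust learning of the ratios and the structure

**Algorithm 2** (One round with radius $R\ge1$ and $N$ shots).

1. Run $N$ shots with $t=\lambda/R^2$. From the empirical means, form $\tilde r_c=\bar B_c/\max\{\bar A_c,\lambda\}$ for every cell.
2. If $G$ is known, take these values as the new tables and go to step 5.
3. For each $u$ and each $S\subseteq[n]\setminus\{u\}$ with $|S|\le d$, define $T_{u,S}(x_S)=\tilde r_c$. Here $c$ is the cell on $S\cup\hat{\mathcal N}(u)$ whose bits equal $x_S$ on $S$ and zero elsewhere. Choose a set $S_u$ that minimizes the score
$$\max_{(U,a):\,U\supseteq S}|\tilde r_{(U,a)}-T_{u,S}(a_S)| .$$
4. Join $u$ and $v$ in the new graph if $v\in S_u$ and $u\in S_v$. The new table at $u$ is $T_{u,S_u}$, with the bits that are not new neighbors set to zero.
5. Project each table entry onto the disc of radius $2e^\beta$.

Step 3 is an exhaustive neighborhood search in the manner of Ref. [18]. It need not recover weak edges.

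**Lemma 7.** *There is a factor $K_0=e^{O((1+\beta)d)}$, with $K_0\ge1/\lambda$, for which the following holds. If $\eta\le\lambda$ and $\|e\|_2\le R$, then with probability at least $1-\delta$ the new errors $e'$ satisfy*
$$\|e'\|_2\le K_0\Big(\eta R+\sqrt{n\log(\Gamma/\delta)/N}\Big).$$

*Proof.* Define the sampling errors
$$s_u=\max_c\big(|\bar A_c-\langle A_c\rangle_\rho|+|\bar B_c-\langle B_c\rangle_\rho|\big).$$
Hoeffding's inequality and a union bound give $\mathbb Es_u^2=O(\log\Gamma/N)$. Changing one shot changes $\|s\|_2$ by $O(\sqrt n/N)$. By McDiarmid's inequality, with probability at least $1-\delta$,
$$\|s\|_2=O\Big(\sqrt{n\log(\Gamma/\delta)/N}\Big).\tag{7}$$

Consider a complete cell at $u$, and abbreviate $r=r_u(a)$ and $\hat r=\hat r_u(a)$. By Lemma 4, the variable $B_c-rA_c=M_c+(\hat r-r)A_c$ has mean zero under $\phi$. Consequently,
$$|\langle B_c-rA_c\rangle_\rho|\le\mu_u+\eta e_u,\qquad\langle A_c\rangle_\rho\ge2\lambda .\tag{8}$$
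Replacing $\bar A_c$ by $\max\{\bar A_c,\lambda\}$ does not increase its distance from $\langle A_c\rangle_\rho$. Hence
$$|\tilde r_c-r|\le\xi_u:=(\mu_u+\eta e_u+e^\beta s_u)/\lambda .$$
Lemma 6 and Eq. (7) give
$$\|\xi\|_2\le K\Big(\eta R+\sqrt{n\log(\Gamma/\delta)/N}\Big).\tag{9}$$
Step 5 cannot increase an error, so the lemma follows when $G$ is known.

Now let $G$ be unknown. The score of $S=\mathcal N(u)$ involves only complete cells, so it is at most $2\xi_u$. The score of $S_u$ is no larger. The cells on $U=S_u\cup\hat{\mathcal N}(u)\cup\mathcal N(u)$ are complete, and comparison with them gives
$$|T_{u,S_u}(x)-r_u(x)|\le3\xi_u\quad\text{for all }x .$$
In particular, if $u\notin S_v$, flipping $x_u$ changes $r_v$ by at most $6\xi_v$. By the definition of the ratios,
$$\frac{r_u(x^{v\to1})}{r_u(x^{v\to0})}=\frac{r_v(x^{u\to1})}{r_v(x^{u\to0})}.$$
So flipping $x_v$ changes $r_u$ by at most $6e^{2\beta}\xi_v$, and changes nothing unless $v\in\mathcal N(u)$. Step 4 therefore gives
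$$e'_u\le3\xi_u+6e^{2\beta}\sum_{v\in\mathcal N(u)}\xi_v .$$
Thus $\|e'\|_2\le(3+6de^{2\beta})\|\xi\|_2$. ∎

**Lemma 8.** *If $\eta\le1/(4K_0)$, then $Kn\log(\Gamma/\delta)$ copies give a guess with $\|e\|_2\le1$, with probability at least $1-\delta/4$.*

*Proof.* Start from $\hat r_u=0$, with the empty graph if $G$ is unknown. Let $j_0\ge1$ be the least integer with $2^{j_0}\ge e^\beta\sqrt n$. For $j=j_0,\dots,1$, run a round with
$$R=2^j,\qquad N_j=\big\lceil16K_0^2\,n\,4^{-j}\log(2^{j+2}\Gamma/\delta)\big\rceil .$$
By Lemma 7, this round reduces the error bound from $R$ to $R/2$, except with probability $2^{-j-2}\delta$. Summing the failure probabilities and the $N_j$ proves the claim. ∎

## Appendix D: Quantum state learning

### 1. Learning the whole state

**Theorem 4** (Quantum state learning). *There is an algorithm that takes $n,d,\beta,\epsilon,\delta$ and makes adaptive single-qubit measurements on copies of any state $\rho$. It outputs a state of the form (2), with each factor depending on at most $d+1$ bits. For every $G$ of degree at most $d$ and every $\phi\in\mathcal M(G,\beta)$, with $\eta=D(\rho,\phi)$, the following holds with probability at least $1-\delta$.*

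*(a) If $G$ is given, the algorithm uses $Kn\log(2/\delta)/\epsilon^2$ copies and time $Kn$ per copy, and*
$$D(\hat\phi,\rho)\le K\kappa\eta+\epsilon .$$

*(b) If $G$ is not given, it uses $Kn\log(2n/\delta)/\epsilon^2$ copies and time $n^{O(d)}$ per copy, and*
$$D(\hat\phi,\rho)\le\kappa(K\eta+\epsilon).$$

Running (b) with $\epsilon/\sqrt n$ in place of $\epsilon$ gives the error bound of (a) for every unknown graph.

*Proof.* Apply Lemma 8, and then run one final round with $R=1$ and $N$ shots. Put
$$\epsilon_N=\sqrt{n\log(4\Gamma/\delta)/N}.$$
We may assume that $\eta$ and $\epsilon_N$ are below $1/K$ for a sufficiently large $K$. For $\eta$, the theorem is otherwise trivial. For $\epsilon_N$, this follows from the choice of $N$ at the end of the proof.

With probability at least $1-\delta/2$, the guess entering the final round has $\|e\|_2\le1$, and that round satisfies
$$\|\xi\|_2,\ \|e'\|_2\le K(\eta+\epsilon_N).$$
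In particular, Eq. (3) applies to the output.

*Part (b).* Term $u$ of Eq. (3) has modulus at most $2e^\beta e'_u$. It depends only on $u$ and its neighbors in $G$ and in the final graph. Lemma 2 with $k=2d+1$, followed by Lemma 1, gives
$$D(\hat\phi,\phi)\le K\kappa(\eta+\epsilon_N).$$

*Part (a).* We separate the bias from the sampling error. Since $s_u$ and $\xi_u$ are small, the maximum in step 1 and the projection in step 5 have no effect. For each cell at $u$, expanding the logarithm and using Eq. (8) gives
$$\Big|\log\frac{\tilde r_c}r-\frac{\bar B_c-r\bar A_c}{r\langle A_c\rangle_\rho}\Big|\le K\xi_u^2 .$$
For a fixed string $x$, let $c_u$ be the cell at $u$ specified by $x^{<u}$. Define the one-shot variable
$$Y(x)=\sum_ub_u\,(B_{c_u}-r_uA_{c_u}),\qquad b_u=\frac{x_u}{r_u\langle A_{c_u}\rangle_\rho},$$
with $r_u$ evaluated at $x^{<u}$. Then $|b_u|\le K$, and for all $x$,
$$|\Delta(x)-\bar Y(x)|\le K\|\xi\|_2^2\le K(\eta+\epsilon_N).\tag{10}$$

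Condition on the guess entering the final round. By Eq. (8), the function $f=\langle Y\rangle_\rho$ is a sum of local terms bounded by $K(\mu_u+\eta e_u)$. Lemma 2, and Lemma 6 with $t=\lambda$, give
$$\|f-\mathbb E_pf\|_*\le K\kappa\eta .\tag{11}$$

For the fluctuations, write
$$Y(x)=\sum_ub_uM_{c_u}+\sum_ub_u(\hat r_u-r_u)A_{c_u},$$
where $\hat r$ is the entering guess. The first sum has second moment at most $Kn$ by Lemma 6. The second has modulus at most $K\|e\|_1\le K\sqrt n$. Also $|Y(x)|\le Kn$. Lemma 3 therefore gives, except with probability $\delta/2$,
$$\|\bar Y-f\|_*\le K\epsilon_N .\tag{12}$$
Combining Eqs. (10)–(12) with Lemma 1 yields $D(\hat\phi,\phi)\le K(\kappa\eta+\epsilon_N)$.

In both parts, choose $N$ so that $K\epsilon_N\le\epsilon$, and use $D(\hat\phi,\rho)\le D(\hat\phi,\phi)+\eta$. In (a), a shot updates at most one cell per qubit. In (b), there are $n^{O(d)}$ cells and candidate sets. This gives the running times. ∎

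### 2. Learning the magnitudes

**Theorem 5** (Magnitude learning). *Let $G$ be known, and let $\tilde p$ be a distribution with $\|\tilde p-p\|_1\le\epsilon_1$. From $Kn\log(2/\delta)/\epsilon^2$ samples of $\tilde p$, in time $Kn$ per sample, one obtains $\hat p=|\hat\phi|^2$ such that, with probability at least $1-\delta$,*
$$\|\hat p-\tilde p\|_1\le Kn\epsilon_1+\epsilon .$$

*Proof.* We may take $\phi=\sqrt p$ and assume that $n\epsilon_1$ and $\epsilon_N$ are below $1/K$. Let
$$P_{u,a,b}=p(x_{\mathcal N(u)}=a,\ x_u=b)\ge\lambda,$$
and let $\bar P_{u,a,b}$ be the empirical frequency. Use $\hat r_u(a)=(\bar P_{u,a,1}/\bar P_{u,a,0})^{1/2}$ in Eq. (2).

Put $s_u=\max_{a,b}|\bar P_{u,a,b}-P_{u,a,b}|$. As in Eq. (7), $\|s\|_2\le\sqrt n\epsilon_1+K\epsilon_N$ except with probability $\delta/2$. Expanding the logarithm gives $|\Delta-\bar Y|\le K\|s\|_2^2$. Here, for a sample $X$,
$$Y(x)=\frac12\sum_ux_u\,\mathbb 1[X_{\mathcal N(u)}=a_u]\Big(\frac{\mathbb 1[X_u=1]}{P_{u,a_u,1}}-\frac{\mathbb 1[X_u=0]}{P_{u,a_u,0}}\Big),\qquad a_u=(x^{<u})_{\mathcal N(u)}.$$

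Under $X\sim p$, term $u$ has mean zero given the other bits of $X$. Terms at distinct nonadjacent vertices are therefore orthogonal. So $Y(x)$ has mean zero and second moment at most $Kn$. Since $|Y(x)|\le Kn$, under $X\sim\tilde p$ its mean has modulus at most $Kn\epsilon_1$, and its second moment is at most $Kn+Kn^2\epsilon_1\le Kn$.

Lemmas 3 and 1 now give $D(\hat\phi,\phi)\le K(n\epsilon_1+\epsilon_N)$. Finally, $\|\hat p-\tilde p\|_1\le2D(\hat\phi,\phi)+\epsilon_1$. ∎

## Appendix E: Lower bounds

### 1. Number of copies

**Theorem 6.** *Fix $\beta>0$, let $n$ be sufficiently large, and let $\epsilon\le1/4$. For any $G$, learning $\mathcal M(G,\beta)$ to trace distance $\epsilon$ with probability $2/3$ requires $\Omega(n/\epsilon^2)$ copies, even with collective measurements.*

*Proof.* This is the standard Assouad argument. Put $\theta=4\epsilon/\sqrt n$. For uniform $s\in\{\pm1\}^n$, consider
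$$\bigotimes_u\big(\cos(\pi/4+\theta s_u)|0\rangle+\sin(\pi/4+\theta s_u)|1\rangle\big)\in\mathcal M(G,\beta).$$
Two such states at Hamming distance $k$ have $D^2=1-\cos^{2k}(2\theta)\ge1-e^{-4\theta^2k}$. Rounding a successful output to the nearest member gives distance at most $2\epsilon$, and hence at most $n/12$ wrong signs. The expected number of wrong signs is thus at most $7n/18$.

On $N$ copies, changing one sign moves the state by at most $2\theta\sqrt N$ in trace distance. Each sign is therefore wrong with probability at least $(1-2\theta\sqrt N)/2$. It follows that $N\ge1/(81\theta^2)$. ∎

### 2. Embedding a circuit in a Markov state

We use fault-tolerant classical computation [19] to show that a Markov state can approximate any phase that is linear in the outputs of a circuit.

**Lemma 9.** *There are absolute constants $d,\beta$ for which the following holds for large $n$. Let $b:\{0,1\}^\ell\to\{0,1\}^m$ be computed by a NAND circuit of fan-out two, where $\ell$, $m$ and the circuit size are at most $\sqrt n$. In polynomial time one can construct:*

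- *a graph $G$ of degree at most $d$;*
- *a circuit preparing a state $\sum_x\sqrt{p(x)}|x\rangle\in\mathcal M(G,\beta)$;*
- *a circuit for a map $z:\{0,1\}^n\to\{0,1\}^\ell$ such that $z(x)$ is uniform under $p$.*

*For every $\theta\in[0,2\pi]^m$, the state $\sum_x\sqrt{p(x)}\,e^{i\theta\cdot b(z(x))}|x\rangle$ is within trace distance $O((m\log n)^{3/2}/\sqrt n)$ of $\mathcal M(G,\beta)$.*

*Proof.* The distribution $p$ will be the joint law of all gate values in a noisy circuit.

*Noisy layers.* Fix an efficiently constructible family of $d_0$-regular bipartite expander multigraphs, with $d_0$ an odd constant and normalized second singular value at most $10^{-4}$. Use the member with $w$ inputs and $w$ outputs. For an input set $E$ with $|E|\le0.499w$, the spectral bound gives
$$\#\{\text{outputs with a majority of their inputs in }E\}\le\frac{10^{-8}|E|}{(10^{-3})^2}=\frac{|E|}{100}.\tag{13}$$

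Choose a constant $h\ge40$ such that $\nu=2^{-h}$ satisfies $4ed_0\sqrt\nu\le1/2$. Let $w$ be the least odd integer that is at least $200h^{-1}\log_2n$. Each gate is independently *faulty* with probability $\nu$, in which case it outputs a fresh uniform bit.

A *bundle* is a set of $w$ gates. It is *good* for a bit if at most $w/10$ of its gates differ from that bit. A *restoring layer* maps one bundle to another by taking majorities along the expander. A *NAND layer* takes these majorities of the coordinatewise NAND of two bundles, with each output being a single gate.

A layer has more than $w/20$ faults with probability at most $2^w\nu^{w/20}\le n^{-5}$. Otherwise, by Eq. (13), it maps good inputs to an output that is good for the correct bit.

*Random inputs.* For each $i\in[\ell]$, pass $w$ uniform bits through $2\lceil n^{1/3}\rceil$ restoring layers. Let $z_i$ be the majority of the last bundle. By symmetry, the $z_i$ are uniform, and they are independent.

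Starting from any bundle, two layers produce a good bundle with probability at least
$$(\nu/2)^{\lceil w/1000\rceil}(1-\nu)^{2w}\ge n^{-1/4}.$$
Indeed, suppose the only faults flip $\lceil w/1000\rceil$ minority outputs of the first layer, or all of them if there are fewer. Then Eq. (13) applies to the second layer. Hence each input chain reaches a good bundle except with probability $e^{-n^{1/12}}$.

*Computation and readout.* Compute $b(z)$ with NAND layers. Copy each output bundle through a binary tree of restoring layers to $T=\lfloor n/(6mw^3)\rfloor$ leaves. Follow each leaf by a chain of $w^2$ restoring layers. This uses fewer than $n$ gates, and we pad with uniform bits. Except with probability $O(n^{-4})$, all bundles in these chains are good for the correct bits $b_k(z)$.

Every gate has bounded fan-in and fan-out, and all conditional probabilities are at least $\nu/2$. Let $G$ join any two bits that occur in the same conditional probability table. Then $\sqrt p\in\mathcal M(G,\beta)$ for absolute constants $d,\beta$. One controlled rotation per gate prepares this state.

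*The chains forget their starting bundles.* Consider a chain whose bundles are all good for a bit $b$. Call a gate *wrong* if it differs from $b$. Let $S$ be a connected component of wrong gates in the wiring graph of the chain, and let $S_j$ be its part in bundle $j$.

A nonfaulty gate of $S_j$, for $j\ge1$, has a majority of its inputs in $S_{j-1}$. By Eq. (13), the number of faulty gates of $S$ after the first bundle is at least $0.99|S|-w$. If $S$ meets both ends of the chain, then $|S|\ge w^2$, so at least half of $S$ is faulty.

There are at most $w(2ed_0)^s$ connected sets of size $s$ that meet the first bundle. Thus such a component occurs with probability at most
$$w\sum_{s\ge w^2}(2ed_0)^s\,2^s\nu^{s/2}=n^{-\omega(1)}.$$

Suppose no such component occurs. Rerun the chain with the same faults and replacement bits, starting from the constant bundle $b$. By monotonicity, no new gate becomes wrong. By induction on the layer, every component that avoids the first bundle stays wrong. The last bundle is therefore unchanged.

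*The phase.* Let $\mu$ be the expected fraction of ones at the end of a chain started from all zeros. Then $\mu\le1/10+o(1)\le1/4$. Let $X_{ki}$ be the fraction of ones at the end of chain $i$ for output $k$, and put
$$\hat b_k(x)=\frac{T^{-1}\sum_iX_{ki}-\mu}{1-2\mu}.$$
This function is affine in $x$. Hence $\phi=\sum_x\sqrt{p(x)}\,e^{i\theta\cdot\hat b(x)}|x\rangle$ lies in $\mathcal M(G,\beta)$.

Define $b^*_k$ in the same way from the rerun chains. Given $z$, those chains are independent, so $b^*_k$ has mean $b_k(z)$ and variance at most $1/T$. Moreover, $\hat b=b^*$ except with probability $O(n^{-4})$. The Euclidean distance from $\phi$ to the stated state is therefore at most $2\pi m/\sqrt T+O(n^{-2})$. ∎

These states $\phi$ are complex RBM states. Every positive Markov random field of bounded degree is the visible marginal of a real RBM with the same neighborhoods [3, Theorem 4.4]. Apply this to the distribution proportional to $\sqrt p$, and add imaginary visible fields.

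### 3. Hardness above the square-root threshold

We use LWE with polynomial modulus [20].

**Assumption (LWE).** For every sufficiently large constant $c$, let $q=2^{\lceil c\log_2\ell\rceil}$. There is an efficiently samplable error distribution on the integers in $[-\ell,\ell]$, such as the usual truncated discrete Gaussian, with the following property. No polynomial-time quantum algorithm distinguishes $(A,A^Ts+e)$ from uniform with nonnegligible advantage. Here $A\in\mathbb Z_q^{\ell\times\mathrm{poly}(\ell)}$ and $s\in\mathbb Z_q^\ell$ are uniform, and $e$ has independent entries from the error distribution.

By a hybrid argument, the same holds for polynomially many independent secrets with one matrix $A$. We also use two results of Zhandry [22] about algorithms making $Q$ quantum queries.

- A uniformly random function can be simulated exactly by a $2Q$-wise independent one.
- Consider a function whose values are independent draws from any distribution. Replace it by one whose values are chosen uniformly from a list of $R$ independent draws. This changes acceptance probabilities by $O(Q^3/R)$.

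The following function is a variant of the key-homomorphic constructions of Ref. [21], used as a phase in the manner of Ref. [23]. Put $m=\ell\log_2q$. Let $\mathrm{bin}:\mathbb Z_q^\ell\to\{0,1\}^m$ be binary expansion, and let $B$ be the matrix with $B\,\mathrm{bin}(a)=a$. Choose public uniform matrices $A_{i,0},A_{i,1}\in\mathbb Z_q^{\ell\times m}$ for $i\in[\ell]$. For $z\in\{0,1\}^\ell$, define
$$a_{\ell+1}=(1,0,\dots,0),\qquad a_i(z)=A_{i,z_i}\mathrm{bin}(a_{i+1}(z)),\qquad f_s(z)=s\cdot a_1(z).$$
A *phase query* to $f$ applies $|z\rangle\mapsto e^{\pm2\pi if(z)/q}|z\rangle$.

**Lemma 10.** *Assume LWE and $q\ge Q\ell^5$. A polynomial-time quantum algorithm that knows the matrices and makes $Q$ phase queries distinguishes $f_s$, for uniform $s$, from a uniformly random function with advantage $o(1)$.*

*Proof.* For each binary prefix $y$, take independent uniform $s_y\in\mathbb Z_q^\ell$ and $v_y\in\mathbb Z_q^m$. Put
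$$f^{(i)}(z)=s_{z_{<i}}\cdot a_i(z)+\sum_{j<i}v_{z_{\le j}}\cdot\mathrm{bin}(a_{j+1}(z)).$$
Then $f^{(1)}$ is distributed as $f_s$, and $f^{(\ell+1)}$ is uniform and independent of the matrices.

With $y=z_{<i}$, the first term of $f^{(i)}$ is $(A_{i,z_i}^Ts_y)\cdot\mathrm{bin}(a_{i+1})$. Add an independent error vector to each $A_{i,b}^Ts_y$. Every function value changes by at most $m\ell\le\ell^3$. The acceptance probability therefore changes by $O(Q\ell^3/q)=O(\ell^{-2})$.

Given the matrices, the resulting pairs of vectors are independent and identically distributed over $y$. Replace them by uniform pairs $(u_{y0},u_{y1})$. To justify this, pass to lists of length $R=\Theta(\ell^2Q^3)$, simulate the remaining random functions with limited independence, and apply LWE to $[A_{i,0}\,|\,A_{i,1}]$. The cost is $O(\ell^{-2})$.

Finally, the $u_{yb}$ have the same joint law as the $B^Ts_{yb}+v_{yb}$. Substituting gives $f^{(i+1)}$. The $\ell$ steps together cost $o(1)$. ∎

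A *description* of a state is either a classical circuit that computes its amplitudes up to a common factor, as in Eq. (2), or a unitary circuit that prepares it.

**Theorem 7** (Noise threshold). *Assume LWE, let $d,\beta$ be as in Lemma 9, and fix $\tau>0$. No polynomial-time quantum algorithm solves the following problem. Given $G$ of degree at most $d$ and copies of a pure state $\psi$ within trace distance $n^{-1/2+\tau}$ of $\mathcal M(G,\beta)$, output with probability $2/3$ a description of a state $\hat\phi$ with $D(\hat\phi,\psi)\le1/2$.*

*Proof.* Suppose such a learner exists. The map $b(z)=\mathrm{bin}(a_1(z))$ has circuits of size $\ell^{O(1)}$, with an absolute exponent whenever $\log_2q\le\ell$. Choose $n=\ell^{c_1}$, with $c_1$ depending only on $\tau$, so that Lemma 9 applies with distance at most $n^{-1/2+\tau}$.

Stop the learner at its polynomial time bound on every input, and let $Q-1$ bound its number of copies. Now choose a polynomial modulus $q\ge Q\ell^5$.

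One phase query to $f$ prepares a copy of
$$\psi_f=\sum_x\sqrt{p(x)}\,e^{2\pi if(z(x))/q}|x\rangle .$$
Since $f_s(z)=(B^Ts)\cdot b(z)$, Lemma 9 shows that $\psi_{f_s}$ satisfies the promise. Run the learner on copies of $\psi_f$, and score its output with one more query as follows.

If the output is a preparation circuit, prepare $\hat\phi$, undo the preparation of $\psi_f$, and test for the all-zero string. The mean score is $|\langle\psi_f|\hat\phi\rangle|^2$. This is at least $3/4$ when the learner succeeds.

If the output computes amplitudes, put $\vartheta(x)=\arg\hat\phi(x)-2\pi f(z(x))/q$, with $\arg0=0$. Draw $x,x'\sim p$ independently. A Hadamard test using $(|0,z(x)\rangle+|1,z(x')\rangle)/\sqrt2$ gives a $\pm1$ score with mean $\cos(\vartheta(x)-\vartheta(x'))$. The overall mean is $|\mathbb E_pe^{i\vartheta}|^2$.

Suppose the learner succeeds, and shift $\vartheta$ by the global phase of the overlap. Cauchy–Schwarz gives
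$$3/4\le|\langle\psi_f|\hat\phi\rangle|^2\le\mathbb E_p\max\{\cos\vartheta,0\}^2 .$$
Since $y\ge2\max\{y,0\}^2-1$ on $[-1,1]$, we get $\mathbb E_p\cos\vartheta\ge1/2$. The mean score is then at least $1/4$.

In both cases the mean score is nonnegative for every output. For $f=f_s$, the expected score is therefore at least $1/6$.

For a fixed description and fixed matrices, either mean score has the form
$$\Big|\sum_zc_ze^{-2\pi if(z)/q}\Big|^2,\qquad\sum_z|c_z|^2\le2^{-\ell}.$$
For uniform $f$, Hoeffding's inequality shows that this exceeds $1/100$ with probability $e^{-\Omega(2^\ell)}$. There are only $2^{\mathrm{poly}(\ell)}$ possible descriptions. By a union bound, the expected score for uniform $f$ is at most $1/100+o(1)$. This contradicts Lemma 10. ∎
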